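\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Oh}{\mathcal O}
\newcommand{\Y}{\mathcal Y}
\newcommand{\sn}[1]{\|#1\|_{\Sigma}}

\begin{document}
\title{Horizon-Free Dynamic Regret and Constraint Violation for Distributed Online Economic Dispatch with Time-Varying Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
Agents in a network repeatedly make decisions before learning their convex costs and their shares of a coupled inequality constraint. Existing distributed bounds for general convex costs grow polynomially with the horizon $T$, even when the path length $P_T$ of the optimal solutions is zero. We give an algorithm that sends one number per link and time step and whose expected dynamic regret and constraint violation are both $\Oh(1+P_T)$. This rate is optimal, and violations are counted without cancellation. The bound holds for economic dispatch with general convex costs, and for general coupled constraints that are strictly feasible at each step with a margin $\sigma$. Its constant is polynomial in the problem size and logarithmic in $1/\sigma$. Without any constraint qualification, we obtain $\Oh((1+P_T)\log\log T)$ for one coupled constraint. For several constraints, we obtain bounds in which $T$ is replaced by the number of steps that lack the margin, together with a matching lower bound for finite-precision algorithms. The upper bounds hold deterministically if $\Oh(\log^2t)$ numbers may be sent at step $t$.

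\section{Introduction}

The generators of a microgrid must follow a changing load, although none of them knows the whole load or the costs of the others. A basic model is
\begin{equation}\label{dispatch}
\min_{x_i\in\Omega_i}\ \sum_{i=1}^N f_{i,t}(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^N(D_{i,t}-x_i)\le0,\qquad t=1,\dots,T.
\end{equation}
Here the interval $\Omega_i$ is the output range of generator $i$, $f_{i,t}$ is its convex net cost, and $D_{i,t}$ is its local load. Outputs are chosen before the data of step $t$ are known.

Some loss is unavoidable when the optimal dispatch moves, and its total movement is measured by the path length $P_T$. It is less clear that the passage of time should cost anything by itself. We ask whether a network with short messages can keep its excess cost and its constraint violation proportional to $1+P_T$.

\subsection{Related works}

Our starting point is Theorem 4.1 of \citet{Zhou}. For $0<\kappa_2<\frac12$ and $0<\kappa_1<\min\{2\kappa_2,1-2\kappa_2\}$, it states that a primal-dual method with constraint tracking satisfies
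\begin{equation}\label{old}
\begin{aligned}
Reg_T^D&=\Oh\big(T^{\max\{1-\kappa_1,\,1-2\kappa_2+\kappa_1,\,2\kappa_2+\kappa_1\}}+T^{\max\{\kappa_1,\kappa_2\}}P_T\big),\\
Vio_T&=\Oh\big(T^{\max\{1-\frac{\kappa_2}2,\,\frac{1+\kappa_1}2\}}+T^{\max\{\frac12,\,\frac{1-\kappa_2+\kappa_1}2\}}\sqrt{P_T}\big).
\end{aligned}
\end{equation}
At $\kappa_1=\kappa_2=\frac14$ these are $\Oh(T^{3/4}+T^{1/4}P_T)$ and $\Oh(T^{7/8}+\sqrt{TP_T})$. When the constraints have a common feasible point, \citet{Yi} obtained regret $\Oh(T^{\max\{\kappa,1-\kappa\}}+T^\kappa P_T)$ and violation $\Oh(T^{1-\kappa/2})$. Under Slater's condition their violation bound drops to $\Oh(\sqrt T)$ at best. \citet{Wang} treated fixed constraints over unbalanced graphs. \citet{Pan} obtained $\Oh(\sqrt T)$ static regret and violation for nonseparable problems by letting agents share estimates of the joint decision. All these bounds are of order at least $\sqrt T$, with or without Slater's condition.

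For a single learner, \citet{SV} proved $\Oh(\sqrt T)$ static regret and $\Oh(\sqrt T\log T)$ violation without cancellation. \citet{SS} proved $\Oh(\sqrt{T(1+P_T)})$ for both dynamic regret and violation, using exact projections onto the feasible sets. Both papers discuss the connection with convex body chasing, where linear competitive ratios are due to \citet{Argue} and \citet{Sellke}.

A learner who sees the entire problem can replay the previous minimizer, which gives $\Oh(1+P_T)$ when minimizers are unique \citep[cf.][]{Yang}. A network with short messages cannot copy this strategy for general convex functions. It can only compute approximate minimizers, which may lie far from the exact ones and be useless at the next step. Moreover, accuracy $\varepsilon$ needs at least of order $\log(1/\varepsilon)$ bits \citep{TL}, and new problems arrive while the old one is being solved.

\subsection{Our contributions}

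We use the assumptions of \citet{Zhou}, except that no doubly stochastic weights are needed. Fix any $\sigma>0$, and let $K_T$ be the number of steps at which the coupled constraints cannot be met with margin $\sigma$.
\begin{itemize}
\item For every $\kappa\in(0,1)$, and without knowledge of $T$, $P_T$ or $K_T$, Theorem \ref{main} gives
\[
Reg_T^D=\Oh\big((1+K_T)^\kappa(1+P_T)+K_T^{1-\kappa}\big),\qquad Vio_T^+=\Oh\big(1+P_T+K_T^{1-\kappa}\big),
\]
where $Vio_T^+\ge Vio_T$ allows no cancellation. Both bounds are $\Oh(1+P_T)$ if $K_T=0$. They improve on \eqref{old} even if $K_T=T$.
\item For one coupled constraint, Theorem \ref{single} gives $\Oh((1+P_T)\log\log T)$ for both quantities, whatever the value of $K_T$.
\item If a bound $P\ge P_T$ is known, both quantities are $\Oh(1+P+\sqrt{(1+P)K_T})$. Theorem \ref{lower} shows that this regret is optimal among finite-precision algorithms.
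\end{itemize}
The main new tool is a price search whose error is proportional to a distance from the current decision, with no additive term (Lemma \ref{search}). It splits the excess cost of a step into convex pieces that vanish at the optimum. The $j$th piece takes $\Oh(j+1)$ exchanges to compute but has slope $\Oh(4^{-j})$, so the total cost of all delays is a convergent series. The pieces are then passed to the functional Steiner point of \citet{Sellke}.

\subsection{Brief discussion}

The margin serves only to certify a bound on a Lagrange multiplier. If such a bound is known in advance, then $\Oh(1+P_T)$ holds without a margin.

\begin{example}\label{ex}
Let \eqref{dispatch} be feasible, with optimal value $f_t^*$ and $|f_{i,t}'|\le C_2$. Any shortfall can be removed by raising outputs, at cost at most $C_2$ per unit. Hence $\sum_if_{i,t}(x_i)+C_2[\sum_i(D_{i,t}-x_i)]_+\ge f_t^*$ for all admissible outputs. By the minimax theorem there is a multiplier in $[0,C_2]$. So the bound $\Oh(1+P_T)$ applies even when the load equals the total capacity.
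\end{example}

The improvement has costs. Nodes solve local convex programs instead of evaluating one gradient, and they need to know the constants in our assumptions. They share affine approximations of their functions, hold a common estimate of the joint decision, and store the history. The update involves an integral, which we treat as exact. Our constants also depend polynomially on the dimension, and some such dependence is necessary (Theorem \ref{lower}). The results describe what limited communication permits; we make no claim about practical running time.

\subsection{Organization and notation}

Section 2 states the problem and Section 3 the algorithm. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $[v]_l$ for a coordinate, $[v]_+$ for the coordinatewise positive part, and $P_\Omega$ for Euclidean projection. For a vector $u$ with one block $u_i$ per node, $\sn u=\sum_i\|u_i\|$. The all-ones vector is $\mathbf1$, and $\mathbb I\{\cdot\}$ is an indicator.

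\section{Preliminaries and problem formulation}

\subsection{Graph theory}

At step $t$, messages travel along the edges of a directed graph $G(t)$ on $\{1,\dots,N\}$. The sequence is $B$-strongly connected if the union of the graphs over each period $\{(k-1)B+1,\dots,kB\}$ is strongly connected.

In that case a number held by one node reaches all nodes within $NB$ steps, provided that every node that knows it forwards it. Indeed, these steps contain $N-1$ full periods, and each period informs a new node until none is left.

\subsection{Problem formulation}

The problem at step $t$ is
\begin{equation}\label{problem}
\min_{x\in\Omega}\ f_t(x)=\sum_{i=1}^Nf_{i,t}(x_i)\qquad\text{s.t.}\quad g_t(x)=\sum_{i=1}^Ng_{i,t}(x_i)\le\mathbf0_n,
\end{equation}
where $\Omega=\Omega_1\times\dots\times\Omega_N$, $\Omega_i\subset\R^{d_i}$ and $d=\sum_id_i$. Node $i$ chooses $x_{i,t}\in\Omega_i$, then learns its own functions $f_{i,t}$ and $g_{i,t}$, and then communicates. For randomized algorithms, the functions are fixed in advance.

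\begin{assumption}\label{A1}
The sequence $G(t)$ is $B$-strongly connected.
\end{assumption}
\begin{assumption}\label{A2}
The set $\Omega$ is compact and convex, $\|x\|\le\eta$ on $\Omega$, and \eqref{problem} is feasible for each $t$.
\end{assumption}
\begin{assumption}\label{A3}
The functions $f_{i,t}$ and the components of $g_{i,t}$ are convex and differentiable. On $\Omega_i$ we have $|f_{i,t}|,\|g_{i,t}\|\le C_1$ and $\|\nabla f_{i,t}\|,\|\nabla g_{i,t}\|\le C_2$.
\end{assumption}

Let $x_t^*$ be any minimizer of \eqref{problem}, let $f_t^*=f_t(x_t^*)$, and let $P_T=\sum_{t=2}^T\sn{x_t^*-x_{t-1}^*}$. Our upper bounds hold for every choice of minimizers.

\begin{definition}
The dynamic regret and the cumulative constraint violation are
\[
Reg_T^D=\sum_{t=1}^T\big(f_t(x_t)-f_t^*\big),\qquad Vio_T^+=\sum_{t=1}^T\|[g_t(x_t)]_+\|.
\]
\end{definition}
The quantity in \eqref{old} is $Vio_T=\|[\sum_tg_t(x_t)]_+\|$, which is at most $Vio_T^+$.

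\begin{definition}
Given $\sigma>0$, step $t$ is degenerate if no $z\in\Omega$ satisfies $g_t(z)\le-\sigma\mathbf1$. The number of degenerate steps up to $T$ is $K_T$.
\end{definition}
The point $z$ may change with $t$, and we assume nothing about $K_T$. Put $L_t(z,\lambda)=f_t(z)+\lambda^\top g_t(z)$. A \emph{multiplier} of step $t$ is a vector $\lambda^*\ge0$ such that $L_t(z,\lambda^*)\ge f_t^*$ for all $z\in\Omega$.

\section{Algorithm design}

All nodes hold the same point $y_t$ in the ball $\Y=\{u\in\R^d:\|u\|\le\eta\}$, and node $i$ plays $x_{i,t}=P_{\Omega_i}(y_{i,t})$. Ties are always broken by fixed rules. Set
\[
\bar\eta=2\sqrt N\eta,\qquad C_3=2\sqrt{nN}C_2,\qquad \Lambda=2C_2\bar\eta/\sigma,\qquad \rho_j=4^{-j}C_2.
\]
Thus $\sn{u-v}\le\bar\eta$ on $\Y$. In an \emph{exchange}, each node $i$ makes up to $(n+1)(d_i+1)$ numbers known to all nodes. If the numbers are forwarded one after another, an exchange uses one number per link and step, and lasts $\Delta=NB(n+1)(d+N)$ steps.

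\paragraph{Tangents.}
For a continuous convex function $h(z)=\sum_ih_i(z_i)$ on $\Omega$ and $\rho>0$, consider the Pasch--Hausdorff envelope
\[
h^\rho(u)=\min_{z\in\Omega}\{h(z)+\rho\sn{z-u}\}=\sum_{i=1}^N\min_{z_i\in\Omega_i}\{h_i(z_i)+\rho\|z_i-u_i\|\}.
\]
The \emph{$\rho$-tangent} of $h$ at $y$ is the affine function $u\mapsto h^\rho(y)+w^\top(u-y)$, where $w\in\partial h^\rho(y)$. Each node computes its own summand and its own block of $w$.

\paragraph{Price search.}
Algorithm \ref{alg1} is the center-of-gravity method \citep{Levin,Newman} with two changes. It works on a slightly enlarged box, and it ignores residuals that point out of the original box. Each iteration takes one exchange.

\begin{algorithm}[ht]
\caption{Price search.}\label{alg1}
\begin{algorithmic}[1]
\State Input: a map $h$ equal to $g_t$ plus a constant vector, numbers $\bar\lambda,\epsilon>0$, and a response $z(\lambda)\in\Omega$ whose blocks are computed locally. Set $S_1=[-\epsilon,\bar\lambda+\epsilon]^n$.
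\For{$k=1,\dots,\lceil3n\ln(2+\bar\lambda/\epsilon)\rceil$}
\State Let $\mu_k$ be the centroid of $S_k$, and let $\lambda_k$ be its projection onto $[0,\bar\lambda]^n$.
\State Set $z_k=z(\lambda_k)$, and compute $r_k=h(z_k)$ by one exchange.
\State Obtain $\tilde r_k$ from $r_k$ by zeroing each coordinate $l$ with $[\mu_k-\lambda_k]_l[r_k]_l>0$.
\State Stop if $\tilde r_k=0$. Otherwise set $S_{k+1}=\{\mu\in S_k:\tilde r_k^\top(\mu-\mu_k)\ge0\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

To \emph{test} step $t$, run the search with $h=g_t+\sigma\mathbf1$, $\bar\lambda=1$, $\epsilon=\sigma/(8nC_2\bar\eta)$ and $z(\lambda)\in\arg\min_{\Omega}\lambda^\top g_t$. The step is \emph{accepted} if $\max_k\lambda_k^\top r_k\le\sigma/4$, and \emph{rejected} otherwise.

\paragraph{Error functions.}
Let $\varphi_{t,0}$ be the $C_2$-tangent of $f_t$ at $y_t$. Let $\gamma_t:\R^d\to\R^n$ collect the $C_2$-tangents of the components of $g_t$ at $y_t$.

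For an accepted step $t$ and $j\ge1$, run the search with $h=g_t$, $\bar\lambda=\Lambda$, $\epsilon=4^{-j}/n$, and with $z(\lambda)$ attaining the minimum in
\begin{equation}\label{q}
q_{t,j}(\lambda)=\min_{z\in\Omega}\{L_t(z,\lambda)+\rho_j\sn{z-y_t}\}.
\end{equation}
The summands of $q_{t,j}(\lambda_k)$ are sent together with those of $r_k$. Let $\hat\lambda$ be the queried price with the largest value of $q_{t,j}$, and let $\varphi_{t,j}$ be the $\rho_j$-tangent of $L_t(\cdot,\hat\lambda)$ at $y_t$. For $j\ge0$ define
\begin{align}
\psi_{t,j}(u)&=\mathbb I\{t\text{ accepted}\}\,[\varphi_{t,j}(u)-\varphi_{t,j+1}(y_t)]_++\mathbb I\{j=0\}\,\|[\gamma_t(u)]_+\|,\label{psi}\\
\ell_t(u)&=\varphi_{t,0}(u)-\min_{\Y}\varphi_{t,0}.\nonumber
\end{align}
The \emph{job} $(t,j)$, of \emph{level} $j$, makes $\psi_{t,j}$ known to all nodes, and also $\ell_t$ if $j=0$. It consists of announcing $t$, the test, at most two further searches, and one exchange of tangents. It therefore needs at most $(j+1)M$ exchanges, where
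\[
M=3\lceil3n\ln(4+4n\Lambda)\rceil+2.
\]

\paragraph{Schedules.}
A schedule selects jobs and gives each a weight $\omega_j$ and a delivery step $e=e(t,j)$. Put $\tau_j=2^{j+1}(j+1)M\Delta$. We use either of the following schedules.
\begin{itemize}
\item[(R)] Divide time into slots of $\Delta$ steps. Level $j$ owns the slots whose index is an odd multiple of $2^j$. For each $j$, also divide time into windows of $\tau_j$ steps, so that each window contains $(j+1)M$ slots of level $j$. At the end of each window, node 1 draws a step $t$ from it uniformly and independently. Job $(t,j)$ runs during the next window and is delivered at its last step, with $\omega_j=\tau_j$.
\item[(D)] Select every job with $j\le\log_2t$, and run these jobs in parallel. Set $e=t+(j+1)M\Delta$ and $\omega_j=1$.
\end{itemize}
Schedule (R) sends one number per link and step. It samples expensive terms of a telescoping sum less often, as in multilevel Monte Carlo \citep{Giles}. Schedule (D) is deterministic and sends $\Oh(\log^2s)$ numbers per link at step $s$.

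\paragraph{Update.}
Let $1\ge\alpha_1\ge\alpha_2\ge\dots>0$ and $R=16C_3M\Delta$. Let $t_1<t_2<\cdots$ be the rejected steps whose level-0 jobs are selected, and let $e_1<e_2<\cdots$ be the delivery steps of these jobs. At the end of step $s$, all nodes know
\begin{equation}\label{Psi}
\Psi_s=\frac1R\Big(\sum_{(t,j):\,e(t,j)=s}\omega_j\psi_{t,j}+\sum_{k:\,e_k=s}\omega_0\alpha_k\ell_{t_k}\Big).
\end{equation}
With $u_0=0$ and $W_0=0$, define
\begin{equation}\label{W}
W_s(\theta)=\min_{u_1,\dots,u_s\in\Y}\Big\{\sum_{k=1}^s\big(\|u_k-u_{k-1}\|+\Psi_k(u_k)\big)-\theta^\top u_s\Big\}.
\end{equation}
Let $v_s(\theta)$ be the last point of a minimizing sequence, with $v_0=0$. The next state is the functional Steiner point $y_{s+1}=\E_{\rm ball}\,v_s(\theta)$. Here $\E_{\rm ball}$ and $\E_{\rm sph}$ denote uniform averages over $\theta$ in the unit ball and the unit sphere of $\R^d$.

\begin{algorithm}[ht]
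\caption{Horizon-free distributed online dispatch.}\label{alg2}
\begin{algorithmic}[1]
\State Input: $\sigma$, the sequence $\alpha_k$, and schedule (R) or (D). Set $y_1=0$.
\For{$s=1,2,\dots$}
\State Each node $i$ plays $x_{i,s}=P_{\Omega_i}(y_{i,s})$ and observes $f_{i,s}$ and $g_{i,s}$.
\State The nodes carry out the communication scheduled for step $s$.
\State Each node forms $\Psi_s$ by \eqref{Psi} and sets $y_{s+1}=\E_{\rm ball}\,v_s(\theta)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}

Assumptions \ref{A1}--\ref{A3} are in force throughout this section. Since projections are nonexpansive,
\begin{equation}\label{proj}
\sn{z-x_t}\le\sn{z-y_t}\qquad\text{for all }z\in\Omega.
\end{equation}

\begin{lemma}\label{tangent}
Let $\varphi$ be the $\rho$-tangent of $h$ at $y_t$. Then $\varphi\le h$ on $\Omega$, and each block of its slope has norm at most $\rho$. If every $h_i$ is $\rho$-Lipschitz, then $\varphi(y_t)\ge h(x_t)$.
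\end{lemma}
\begin{proof}
Each summand of $h^\rho$ is convex and $\rho$-Lipschitz, and $\varphi\le h^\rho\le h$ on $\Omega$. This proves the first two claims. For the last, \eqref{proj} gives $h(z)+\rho\sn{z-y_t}\ge h(z)+\rho\sn{z-x_t}\ge h(x_t)$ for all $z\in\Omega$.
\end{proof}

\begin{lemma}\label{search}
For every $\lambda\in[0,\bar\lambda]^n$ and every $x\in\Omega$, some iteration $k$ of Algorithm \ref{alg1} satisfies
\begin{equation}\label{cover}
(\lambda-\lambda_k)^\top h(z_k)\le n\epsilon C_2\sn{z_k-x}.
\end{equation}
\end{lemma}
\begin{proof}
Let $Q$ be the cube of vectors $\nu$ with $[\nu]_l\in[0,\epsilon]$ when $[h(x)]_l\ge0$, and $[\nu]_l\in[-\epsilon,0]$ otherwise. Then $\lambda+Q\subset S_1$, and $Q$ has volume $\epsilon^n$.

By the theorem of \citet{Grunbaum}, a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. Since $(1-1/\mathrm e)^3<1/\mathrm e$, a search that does not stop early ends with a set of volume less than
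\[
(\bar\lambda+2\epsilon)^n(2+\bar\lambda/\epsilon)^{-n}=\epsilon^n.
\]
Hence there are $\nu\in Q$ and $k$ with
\begin{equation}\label{cut}
\tilde r_k^\top(\lambda+\nu-\mu_k)\le0.
\end{equation}
If the search stops early, \eqref{cut} holds at its last iteration because $\tilde r_k=0$.

If coordinate $l$ was zeroed, then $[r_k]_l$ points out of $[0,\bar\lambda]$ at the endpoint $[\lambda_k]_l$, so $[\lambda-\lambda_k]_l[r_k]_l\le0$. Otherwise $[\mu_k-\lambda_k]_l[r_k]_l\le0$. In both cases $[\lambda-\lambda_k]_l[r_k]_l\le[\lambda-\mu_k]_l[\tilde r_k]_l$. Summing over $l$ and using \eqref{cut}, we get
\[
(\lambda-\lambda_k)^\top r_k\le-\nu^\top\tilde r_k.
\]
Each of the $n$ terms on the right is either $0$ or $-[\nu]_l[h(z_k)]_l$. Since $[\nu]_l[h(x)]_l\ge0$,
\[
-[\nu]_l[h(z_k)]_l\le[\nu]_l[h(x)-h(z_k)]_l\le\epsilon C_2\sn{z_k-x}.
\]
This proves \eqref{cover}.
\end{proof}

\begin{lemma}\label{test}
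Every rejected step is degenerate. Every accepted step has a multiplier in $[0,\Lambda]^n$.
\end{lemma}
\begin{proof}
If $t$ is not degenerate, then $\lambda_k^\top r_k=\min_\Omega\lambda_k^\top(g_t+\sigma\mathbf1)\le0$ for all $k$, so $t$ is accepted.

Now let $t$ be accepted, and let $\lambda\ge0$ satisfy $\mathbf1^\top\lambda=1$. By Lemma \ref{search}, some $k$ satisfies $\lambda^\top g_t(z_k)+\sigma\le\sigma/4+\sigma/8$. The minimax theorem then yields $\bar z\in\Omega$ with $g_t(\bar z)\le-\frac\sigma2\mathbf1$. By Slater's theorem a multiplier $\lambda^*$ exists. Finally, $f_t^*\le L_t(\bar z,\lambda^*)$ gives $\frac\sigma2\mathbf1^\top\lambda^*\le f_t(\bar z)-f_t^*\le C_2\bar\eta$.
\end{proof}

\begin{lemma}\label{pieces}
The following hold for every step $t$.
\begin{itemize}
\item[(i)] Each $\psi_{t,j}$ is nonnegative, convex and $4^{-j}C_3$-Lipschitz, and $\psi_{t,j}(x_t^*)=0$.
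\item[(ii)] $\|[g_t(x_t)]_+\|\le\psi_{t,0}(y_t)$.
\item[(iii)] If $t$ is accepted, then $f_t(x_t)-f_t^*\le\sum_{j=0}^J\psi_{t,j}(y_t)+\rho_{J+1}\bar\eta$ for every $J\ge0$.
\item[(iv)] $\ell_t$ is $C_3$-Lipschitz, $0\le\ell_t\le\eta C_3$ on $\Y$, and $f_t(x_t)-f_t^*\le\ell_t(y_t)-\ell_t(x_t^*)$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma \ref{tangent}, $\varphi_{t,j}$ is $\sqrt N\rho_j$-Lipschitz, $\gamma_t$ is $\sqrt{nN}C_2$-Lipschitz, and
\begin{equation}\label{zero}
\varphi_{t,0}(x_t^*)\le f_t^*,\qquad\varphi_{t,0}(y_t)\ge f_t(x_t),\qquad\gamma_t(x_t^*)\le0,\qquad\gamma_t(y_t)\ge g_t(x_t).
\end{equation}
This proves (ii) and (iv), and also (i) for rejected steps.

Let $t$ be accepted and $j\ge1$. We claim that
\begin{equation}\label{sandwich}
\varphi_{t,j}(x_t^*)\le f_t^*\le\varphi_{t,j}(y_t).
\end{equation}
The left inequality follows from $\varphi_{t,j}(x_t^*)\le L_t(x_t^*,\hat\lambda)\le f_t^*$. For the right one, apply Lemma \ref{search} to $x=x_t$ and a multiplier $\lambda^*\in[0,\Lambda]^n$. Here $n\epsilon C_2=\rho_j$, so for some $k$,
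\begin{align*}
\varphi_{t,j}(y_t)=q_{t,j}(\hat\lambda)&\ge L_t(z_k,\lambda_k)+\rho_j\sn{z_k-y_t}\\
&\ge L_t(z_k,\lambda^*)-\rho_j\sn{z_k-x_t}+\rho_j\sn{z_k-y_t}\ge f_t^*.
\end{align*}
The last inequality uses \eqref{proj}.

By \eqref{zero} and \eqref{sandwich}, $\varphi_{t,j}(x_t^*)\le\varphi_{t,j+1}(y_t)$ for all $j\ge0$, which completes (i). Finally,
\[
\sum_{j=0}^J\psi_{t,j}(y_t)\ge\varphi_{t,0}(y_t)-\varphi_{t,J+1}(y_t)\ge f_t(x_t)-\varphi_{t,J+1}(x_t^*)-\rho_{J+1}\bar\eta,
\]
and (iii) follows from \eqref{sandwich}.
\end{proof}

The next lemma is the argument of \citet{Sellke}, written in discrete time and for an arbitrary starting step.

\begin{lemma}\label{steiner}
For $1\le a\le T$, let $U_a=4\eta+P_T+\sum_{s=a}^T\Psi_s(x_s^*)$. Then
\[
\sum_{s=a}^T\Psi_s(y_{s+1})\le U_a,\qquad\sum_{s=1}^T\|y_{s+1}-y_s\|\le d\,U_1.
\]
\end{lemma}
\begin{proof}
Let $\|\theta\|\le1$. Delete the last point of a minimizing sequence in \eqref{W}. Since $\|u_s-u_{s-1}\|-\theta^\top u_s\ge-\theta^\top u_{s-1}$, we get
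\begin{equation}\label{incr}
W_s(\theta)-W_{s-1}(\theta)\ge\Psi_s(v_s(\theta))\ge0.
\end{equation}
Next, append $x_a^*,\dots,x_T^*$ to a minimizing sequence for $W_{a-1}(\theta)$. The first new move costs at most $2\eta$, and the linear term changes by at most $2\eta$. Hence
\begin{equation}\label{total}
W_T(\theta)-W_{a-1}(\theta)\le U_a.
\end{equation}
Jensen's inequality and \eqref{incr} give $\Psi_s(y_{s+1})\le\E_{\rm ball}[W_s-W_{s-1}]$. Summing and using \eqref{total} proves the first claim.

The function $W_s$ is concave and $\eta$-Lipschitz, and $-v_s(\theta)$ is a supergradient at $\theta$. So $v_s=-\nabla W_s$ almost everywhere, and the divergence theorem gives $y_{s+1}=-d\,\E_{\rm sph}[W_s(\theta)\theta]$. By \eqref{incr}, $\|y_{s+1}-y_s\|\le d\,\E_{\rm sph}[W_s-W_{s-1}]$. Summing and using \eqref{total} proves the second claim.
\end{proof}

\begin{lemma}\label{load}
Call a selected job $(t,j)$ pending at step $s$ if $t\le s\le e(t,j)$. Under either schedule, the sum of $\omega_j4^{-j}C_3$ over the jobs pending at any one step is at most $R$.
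\end{lemma}
\begin{proof}
Under (R), at most two jobs of level $j$ are pending. Under (D), at most $(j+1)M\Delta+1$ are pending. In both cases their total weight is at most $2\tau_j$. Moreover,
\[
\sum_{j\ge0}2\tau_j4^{-j}C_3=4C_3M\Delta\sum_{j\ge0}(j+1)2^{-j}=R.\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Suppose Assumptions \ref{A1}--\ref{A3} hold, and let $Z=4\eta+2P_T+\eta\sum_{k=1}^{K_T}\alpha_k$. For every $T$, Algorithm \ref{alg2} satisfies
\begin{equation}\label{bounds}
\E\,Reg_T^D\le(2d+4)RZ+\frac{R(4\eta+2P_T)}{\alpha_{K_T+1}},\qquad\E\,Vio_T^+\le(d+2)RZ.
\end{equation}
Under schedule (D) no expectation is needed. In particular:
\begin{itemize}
\item[(a)] If $\alpha_k=k^{-\kappa}$ with $\kappa\in(0,1)$, then
\[
\E\,Reg_T^D=\Oh\big((1+K_T)^\kappa(1+P_T)+K_T^{1-\kappa}\big),\qquad\E\,Vio_T^+=\Oh\big(1+P_T+K_T^{1-\kappa}\big).
\]
\item[(b)] If $P_T\le P$ and $\alpha_k=\min\{1,\sqrt{(1+P)/k}\}$, then both quantities are $\Oh(1+P+\sqrt{(1+P)K_T})$.
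\item[(c)] Suppose every step has a multiplier in $[0,\Lambda]^n$ for a known $\Lambda$. If the algorithm uses this $\Lambda$, takes $\alpha_1=1$ and accepts every step without a test, then both quantities are $\Oh(1+P_T)$.
\end{itemize}
\end{theorem}
\begin{proof}
We first fix the random draws. Let $\mathcal J$ be the set of selected jobs with $t\le T$, and let $\mathcal J'$ consist of those with $e\le T$.

\emph{Step 1: the movement of the state.}
By Lemma \ref{pieces}(i), $\psi_{t,j}(x_e^*)\le4^{-j}C_3\sum_{s=t}^{e-1}\|x_{s+1}^*-x_s^*\|$. Exchanging the order of summation and using Lemma \ref{load}, we obtain
\begin{equation}\label{comp}
\sum_{\mathcal J'}\omega_j\psi_{t,j}(x_e^*)\le RP_T.
\end{equation}
At most $K_T$ steps up to $T$ are rejected, by Lemma \ref{test}. Also, $\omega_0\ell_t\le\omega_0\eta C_3\le\eta R$ on $\Y$. Hence $U_1\le Z$, and Lemma \ref{steiner} gives
\begin{equation}\label{move}
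\sum_{\mathcal J'}\omega_j\psi_{t,j}(y_{e+1})\le RZ,\qquad\sum_{s=1}^T\|y_{s+1}-y_s\|\le dZ.
\end{equation}

\emph{Step 2: the error functions.}
We have $\psi_{t,j}(y_t)\le\psi_{t,j}(y_{e+1})+4^{-j}C_3\sum_{s=t}^e\|y_{s+1}-y_s\|$. Lemma \ref{load} and \eqref{move} therefore give $\sum_{\mathcal J'}\omega_j\psi_{t,j}(y_t)\le(d+1)RZ$. The jobs in $\mathcal J\setminus\mathcal J'$ are pending at step $T$ and satisfy $\psi_{t,j}(y_t)\le2\eta4^{-j}C_3$. They contribute at most $2\eta R\le RZ$. Thus
\begin{equation}\label{S1}
\sum_{\mathcal J}\omega_j\psi_{t,j}(y_t)\le(d+2)RZ.
\end{equation}

\emph{Step 3: the rejected steps.}
Let $K\le K_T$ be the number of indices $k$ with $e_k\le T$, and put $\delta_k=\omega_0\big(\ell_{t_k}(y_{e_k+1})-\ell_{t_k}(x_{e_k}^*)\big)$. For $p\le K$, apply Lemma \ref{steiner} with $a=e_p$. Drop the nonnegative $\psi$-terms on the left, and bound those on the right by \eqref{comp}. This gives
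\[
\sum_{k=p}^K\alpha_k\delta_k\le R(4\eta+2P_T).
\]
Multiply by $\alpha_p^{-1}-\alpha_{p-1}^{-1}\ge0$, where $\alpha_0^{-1}=0$, and sum over $p$. We obtain $\sum_{k\le K}\delta_k\le R(4\eta+2P_T)/\alpha_{K_T+1}$.

As in Steps 1 and 2, replacing $x_{e_k}^*$ by $x_{t_k}^*$ costs at most $RP_T$ in total, and replacing $y_{e_k+1}$ by $y_{t_k}$ costs at most $dRZ$. The jobs with $t_k\le T<e_k$ contribute at most $2\eta R$. Therefore
\begin{equation}\label{S2}
\sum_{k:\,t_k\le T}\omega_0\big(\ell_{t_k}(y_{t_k})-\ell_{t_k}(x_{t_k}^*)\big)\le(d+1)RZ+\frac{R(4\eta+2P_T)}{\alpha_{K_T+1}}.
\end{equation}

\emph{Step 4: conclusion.}
Under (R), job $(t,j)$ is selected with probability $1/\omega_j$. The draw is made after step $t$, so it is independent of $y_t$, and hence of $\psi_{t,j}$ and $\ell_t$. The left sides of \eqref{S1} and \eqref{S2} thus have expectations
\[
\E\sum_{t=1}^T\sum_{j\ge0}\psi_{t,j}(y_t)\qquad\text{and}\qquad\E\sum_{t\le T\text{ rejected}}\big(\ell_t(y_t)-\ell_t(x_t^*)\big).
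\]
Now \eqref{bounds} follows from Lemma \ref{pieces}(ii)--(iv), with $J\to\infty$ in (iii).

Under (D), use the same lemma with $J=\lfloor\log_2t\rfloor$. The remainders add up to at most $C_2\bar\eta\sum_tt^{-2}\le2\eta C_3\le RZ$, which \eqref{bounds} allows for.

Parts (a) and (b) follow from $\sum_{k\le K}k^{-\kappa}\le K^{1-\kappa}/(1-\kappa)$. In (c), the conclusion of Lemma \ref{test} holds by hypothesis and no step is rejected. The proof then applies with $0$ in place of $K_T$.
\end{proof}

\begin{remark}
Given the parameters in \eqref{old}, take $\kappa=\max\{\kappa_1,\kappa_2\}<\frac12$. Even if $K_T=T$, part (a) gives regret $\Oh(T^{1-\kappa}+T^\kappa P_T)$ and violation $\Oh(T^{1-\kappa}+P_T)$. In terms of $T$ and $P_T$, the first is never worse than \eqref{old}. The second is of smaller order whenever $P_T=o(T)$, although it bounds a larger quantity. The margin enters \eqref{bounds} only through $K_T$ and $M$, and $M$ is logarithmic in $1/\sigma$. So margins as small as $T^{-c}$, for a fixed $c$, still give $\Oh((1+P_T)\log T)$.
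\end{remark}

\begin{remark}\label{round}
Theorem \ref{main} does not rely on messages of infinite precision. Suppose \eqref{zero} and \eqref{sandwich} hold up to known additive errors $\iota_{t,0}$ and $\iota_{t,j}$. In \eqref{psi}, subtract $\iota_{t,j}+\iota_{t,j+1}$ inside the first bracket and $\iota_{t,0}\mathbf1$ inside the second. Lemma \ref{pieces}(i) is preserved, and the bounds \eqref{bounds} increase by $\Oh(\sum_{t,j}\iota_{t,j})$.

Now round toward zero, to a multiple of $\zeta=4^{-j}t^{-2}$, every number sent to compute $\varphi_{t,j}$, and likewise for $\gamma_t$ with $j=0$. Slopes do not increase. The proof of Lemma \ref{search}, applied to the rounded residuals, gives \eqref{cover} with the extra term $n(\bar\lambda+\epsilon)N\zeta$. Hence $\iota_{t,j}=\Oh(4^{-j}t^{-2})$, which is summable. Both parts of the proof of Lemma \ref{test} tolerate an error of $\sigma/8$, so a fixed precision suffices for the test. Only jobs with $j\le\log_2s$ run at step $s$. Each number sent then has $\Oh(\log s)$ bits.
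\end{remark}

For one coupled constraint, exact real messages make the test unnecessary.

\begin{theorem}\label{single}
Suppose Assumptions \ref{A1}--\ref{A3} hold, $n=1$, and $T\ge16$ is known. With a modified price search, Algorithm \ref{alg2} satisfies
\[
\E\,Reg_T^D=\Oh\big((1+P_T)\log\log T\big),\qquad\E\,Vio_T^+=\Oh\big((1+P_T)\log\log T\big).
\]
Under schedule (D) no expectation is needed.
\end{theorem}
\begin{proof}
Accept every step and take $\alpha_1=1$. For $j\ge1$, put $\epsilon=4^{-j}$. We construct $\varphi_{t,j}$ so that \eqref{sandwich} holds up to the error $\iota_{t,j}=\epsilon C_2\bar\eta/T$. One exchange gives $\varsigma=-\sum_i\min_{\Omega_i}g_{i,t}\ge0$.

If $\varsigma=0$, the feasible set is the product of the sets $\arg\min_{\Omega_i}g_{i,t}$. Let $\varphi_{t,j}$ be the $\rho_j$-tangent of $f_t$ at $y_t$, computed with this product in place of $\Omega$. Then \eqref{sandwich} holds exactly.

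If $\varsigma>0$, there is a multiplier $\lambda^*\le\bar\lambda:=C_2\bar\eta/\varsigma$, as in Lemma \ref{test}. Consider the grid
\[
\bar\lambda(1+\epsilon)^{-k},\qquad0\le k\le\lceil2\epsilon^{-1}\ln(T/\epsilon)\rceil.
\]
Its smallest point $\underline\lambda$ is at most $\epsilon\bar\lambda/T$. If $\lambda^*\le\underline\lambda$, then $g_t\ge-\varsigma$ gives $q_{t,j}(\underline\lambda)\ge f_t^*-\underline\lambda\varsigma\ge f_t^*-\iota_{t,j}$. Otherwise $\lambda^*$ lies between two consecutive grid points. One of them has the form $\lambda=(1+\xi)\lambda^*$ with $|\xi|\le\epsilon$ and $\xi(f_t(x_t)-f_t^*)\le0$. For all $z\in\Omega$,
\[
L_t(z,\lambda)-f_t^*=(1+\xi)\big(L_t(z,\lambda^*)-f_t^*\big)-\xi\big(f_t(z)-f_t^*\big)\ge-\rho_j\sn{z-x_t}.
\]
By \eqref{proj}, $q_{t,j}(\lambda)\ge f_t^*$.

It therefore suffices to define $\varphi_{t,j}$ as before, with $\hat\lambda$ maximizing $q_{t,j}$ over the grid. This function is concave, with supergradient $g_t(z(\lambda))$. Binary search on the sign of the supergradient finds $\hat\lambda$ in $\Oh(j+\log\log T)$ exchanges, so we may take $M=\Oh(\log\log T)$. Since $\sum_{t\le T}\sum_{j\ge1}\iota_{t,j}\le C_2\bar\eta$, the proof of Theorem \ref{main} and the first paragraph of Remark \ref{round} give the result.
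\end{proof}

\section{Lower bounds}

An algorithm has \emph{finite precision} if each message comes from a finite alphabet, with silence counted as a symbol. The alphabet may depend on $t$ and $T$. Randomization and unlimited local computation are allowed. We combine the division into epochs used by \citet{Zhang} with the rectangle argument from communication complexity \citep{KN}.

\begin{theorem}\label{lower}
Let $\sigma\le1$, and let $m\ge1$ be an integer. In both statements, Assumptions \ref{A1}--\ref{A3} hold with absolute constants.
\begin{itemize}
\item[(i)] If $T\ge md$, then for every algorithm, even a centralized one, there is an instance with $K_T=0$ and a choice of minimizers with $P_T\le2m$ such that $\E\,Reg_T^D\ge m\sqrt d$. For $d=1$ the minimizers are unique.
\item[(ii)] Let $N=n=2$, $d=3$ and $m\le K\le T$. For every finite-precision algorithm there is an instance with unique minimizers, $P_T\le4m$ and $K_T\le K$ such that $\E\,Reg_T^D\ge\frac13\sqrt{mK}$.
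\end{itemize}
\end{theorem}
\begin{proof}
It suffices to prove each bound on average over a random instance. Let $\xi_t$ be independent uniform signs.

(i) Take $\Omega=[-d^{-1/2},d^{-1/2}]^d$ and $g_t=-1$. Divide the first $md$ steps into $m$ epochs of length $d$. At the $l$th step of an epoch, let $f_t(x)=\xi_t[x]_l$. After step $md$, repeat the last function. One vertex minimizes all the functions of an epoch, so we may take $P_T\le2m$. At each of the first $md$ steps, the algorithm has expected cost $0$, while $f_t^*=-d^{-1/2}$. Later steps have nonnegative regret.

(ii) The two nodes are linked at every step. Node 1 chooses $(p,w)\in[-1,1]^2$ and node 2 chooses $p'\in[-1,1]$. Let $\Gamma$ be the number of possible message transcripts over $T$ steps, and let $H$ be a large integer. We use $m$ epochs of length $k=\lfloor K/m\rfloor$. After them, $f_{i,t}=\|x_i\|^2$ and $g_{i,t}=-\mathbf1$, so the later steps are not degenerate and have nonnegative regret.

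Each epoch has an index $b\in\{1/H,2/H,\dots,1\}$ and a table $a$ that assigns a sign to every possible index. Let $h_a:\R\to[-1,1]$ be a smooth function interpolating the table. During the epoch, set $f_{1,t}=\xi_tw$, $f_{2,t}=0$, and
\[
g_{1,t}=\big(-p,\ p^2+\delta(w-h_a(p))^2\big)^\top,\qquad g_{2,t}=\big(p',\ b^2-2bp'\big)^\top.
\]
The Hessian of the second component of $g_{1,t}$ is a positive semidefinite matrix plus
\[
\operatorname{diag}\big(2-2\delta(w-h_a(p))h_a''(p),\,0\big).
\]
For small $\delta>0$, chosen uniformly over the finitely many tables, this component is therefore convex. Its value and gradient are also bounded by absolute constants. The coupled constraints read
\[
p'\le p,\qquad(p-b)^2+2b(p-p')+\delta(w-h_a(p))^2\le0.
\]
Their only solution is $p=p'=b$, $w=a_b$. Hence $P_T\le4m$ and $K_T\le K$.

The epochs are independent. Within an epoch, let $\chi$ be the negative of the sign of $\sum_t\xi_t$, with $\chi=1$ if the sum vanishes. Draw $(a,b)$ uniformly subject to $a_b=\chi$. The optimal cost of the epoch is then $-|\sum_t\xi_t|$. By H\"older's inequality and $\E(\sum_t\xi_t)^4\le3k^2$, its expectation is at most $-\sqrt{k/3}$.

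Fix an epoch, and let $X=\sum_t\xi_tw_t$ be the algorithm's cost in it. Let $\E_0$ refer to the law under which the pair $(a,b)$ of this epoch is uniform and independent of everything else. The true law has density $1+\chi a_b$ with respect to this law. Also, $\E_0X=0$, because $w_t$ is chosen before $\xi_t$ is revealed. Thus $\E X=\E_0[\chi a_bX]$.

Condition on all the signs $\xi_t$, on the other epochs, and on the random seeds. Only node 1 sees $a$, and only node 2 sees $b$. So the pairs $(a,b)$ that produce a given transcript form a product set $\mathcal A\times\mathcal S$. On this set $X$ depends only on $a$, and $|X|\le k$. The contribution of this transcript to $\E_0[\chi a_bX]$ has absolute value at most
\[
k\,\E_a\Big|\frac1H\sum_{b\in\mathcal S}a_b\Big|\le\frac k{\sqrt H}.
\]
Summing over transcripts and epochs gives $\E\,Reg_T^D\ge m\sqrt{k/3}-\Gamma K/\sqrt H$. Since $k\ge K/(2m)$, the first term is at least $\sqrt{mK/6}$. The claim follows for large $H$.
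\end{proof}

\begin{remark}
For a fixed problem size, Theorem \ref{lower} matches Theorem \ref{main}(b), whose algorithm has finite precision by Remark \ref{round}. So, for general coupled constraints, the optimal finite-precision regret has order $1+P+\sqrt{(1+P)K_T}$ when $4\le P\le T$. Part (ii) makes no claim about exact real messages.
\end{remark}

\section{Conclusions}

With one number per link and step, a network can solve online economic dispatch with expected dynamic regret and cumulative violation $\Oh(1+P_T)$. For general coupled constraints, only degenerate steps cause a further loss, and we determined its order for finite-precision messages. Three questions remain open: whether the factor $\log\log T$ in Theorem \ref{single} is needed, whether Theorem \ref{main}(b) holds without a known bound on $P_T$, and whether the same rates are possible with bounded memory and private decision variables.

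\end{document}
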